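# Learning over Networks with Heterogeneous Delays: The Minimax Regret of Every Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study decentralized online convex optimization, where each agent in a network is judged by the sum of all local losses but learns about them with different delays. Existing regret bounds depend on the spectral gap of the network and on the total delay. They are known to be tight only for particular networks and delay patterns.

We determine the minimax regret of every agent on every network, including directed and time-varying ones. For convex Lipschitz losses on a high-dimensional ball, it equals the value of a fair bandwidth allocation problem. On a fixed network, this value is $(1+o(1))R\sqrt T\sum_u G_u\sqrt{1+d(u,v)}$ for agent $v$, where $R$ is the radius, $G_u$ are the Lipschitz constants and $d$ is the communication delay. We give an algorithm that comes within a factor $2$ of the minimax regret without knowing the network, the delays or the horizon, and we extend it to strongly convex losses. On fixed undirected networks, one vector per link direction per round lets all agents attain their optimal orders simultaneously. If subgradients can be evaluated only at the points played, deterministic algorithms lose a factor $\Theta(\sqrt{\log H})$ in the worst case, where $H$ is the largest delay.

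**Index Terms**—Online Learning, Decentralized Optimization, Delayed Feedback, Minimax Regret, Fair Resource Allocation.

## I. Introduction

This paper concerns online learning by agents that communicate over a network. In each round, every agent chooses a decision and then observes a local convex loss. Its regret is measured on the sum of all local losses. The loss of a single round therefore reaches an agent in pieces, some immediately and others much later.

This situation arises in sensor networks, in edge computing, and in prediction services replicated across data centers. Such systems often have a well-connected core and a few remote or intermittently available members. An operator needs to know how much these members cost the others, and how well they can learn themselves.

For $n$ agents and a gossip matrix with spectral gap $\gamma$, the best known regret bounds are $\widetilde O(n\gamma^{-1/4}\sqrt T)$ for convex losses and $\widetilde O(n\gamma^{-1/2}\log T)$ for strongly convex losses [4]. They were recently extended to unknown feedback delays [5]. These bounds assign the same regret to all agents, and the matching lower bounds are proved on cycles. This leaves two questions open. What is the minimax regret of a given agent on a given network? Can it be attained when the delays are not known?

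We answer both questions by treating the losses that an agent has not yet seen as jobs in a queue. The agent has a limited amount of regularization, which it shares among these jobs. The best sharing rule gives the exact minimax regret, and an online rule based on congestion prices comes within a constant factor of it.

### A. Summary of Contributions

- We characterize the minimax regret of each agent under an arbitrary communication schedule by a convex program. For convex losses, the characterization is exact on high-dimensional balls and tight within a factor $\pi$ on every decision set. For strongly convex losses, it is tight within an explicit factor on high-dimensional balls (Theorem III.1).

- We propose an algorithm that knows neither the schedule nor the horizon. Its regret is at most $2$ times the value of the program for convex losses, and at most $4$ times for strongly convex losses (Theorem III.2). This improves on spectral-gap and total-delay bounds by polynomial factors, in the latter case even for a single agent.

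- These results allow agents to relay their losses. On fixed undirected networks, we obtain the same orders for all agents with one vector per link direction per round (Theorem IV.1).

- Finally, we consider agents that see only a subgradient at their own decision. Deterministic algorithms then cannot make all agents optimal at once, and we determine the factor that is lost (Theorem IV.2).

### B. Related Work

Decentralized versions of online convex optimization [1] were analyzed in [2], [3]. The closest works are those of Wan et al. [4], who obtained the bounds above by accelerated gossip, and Qiu, Zhang and Achddou [5], who added unknown delays. Their algorithms need only a gossip matrix. Ours use relaying or routing, and our main lower bounds apply to every protocol.

For a single learner, the optimal order of regret under a constant delay goes back to [6]. Bounds for variable delays depend on the total delay [7], [8], possibly after skipping some rounds, as in the bandit analysis of [9]. Curved losses are treated in [10]. Exact minimax values without delay were found in [11]. To our knowledge, none of these works determines the regret for every delay pattern.

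We use several existing techniques. Proximal terms centered at several lagged iterates were used by Zhang and Jaillet [12] for offline saddle-point problems with known periodic updates. Our updates have this form, with weights that may be chosen online. Aggregation along spanning trees appears in [13], [14]. Our allocation criterion is the minimum potential delay criterion [15], which is the case $\alpha=2$ of $\alpha$-fairness [16]. Sharing capacity among queued jobs by a fairness criterion with linear costs is a scheduling technique of [17], [18], where the criterion is logarithmic.

### C. Organization of the Paper

Section II defines the model. Section III gives the main algorithm and the minimax regret. Section IV treats limited communication and limited feedback. Section V works out examples, and Section VI concludes. All proofs are in the appendix.

## II. Problem Formulation

### A. System Assumptions

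There are $n$ agents and a compact convex set $\mathcal X\subset\mathbb R^p$ containing the origin. Norms are Euclidean, and $R=\max_{x\in\mathcal X}\|x\|>0$.

In round $t$, each agent $v$ plays $x_v(t)\in\mathcal X$. Each agent $u$ has a convex local loss $f_{t,u}$, which is $G_u$-Lipschitz on $\mathcal X$ for some $G_u>0$. Its subgradients are always taken with norm at most $G_u$. We write $G=\sum_uG_u$. The global loss $f_t=\sum_uf_{t,u}$ is $\mu$-strongly convex, where $\mu=0$ is the convex case. The agents know $\mathcal X$, $\mu$ and $(G_u)$.

The network is described by a *schedule* $r_v(s,u)\in\{s,s+1,\ldots,\infty\}$. This is the earliest round by whose end any information about $f_{s,u}$ can reach $v$. Under any protocol, $x_v(t)$ is thus a possibly randomized function of
$$\{f_{s,u}: r_v(s,u)<t\}.$$
In Section III, agent $v$ sees all these losses, as it does when agents relay their data. Schedules cover directed links, time-varying graphs, link failures and local feedback delays.

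A schedule is *stationary* if $r_v(s,u)=s+d(u,v)$ for integers $d(u,v)\ge0$. In that case we define
$$\Gamma_v=\sum_uG_u\sqrt{1+d(u,v)},\qquad H=1+\max_{u,v}d(u,v).$$

### B. Regret

The regret of agent $v$ is
$$\mathrm{Reg}_v(T)=\sum_{t=1}^Tf_t(x_v(t))-\min_{y\in\mathcal X}\sum_{t=1}^Tf_t(y).$$
Its *minimax regret* $\mathrm{Reg}^*_v(T)$ is the infimum, over randomized algorithms that know the schedule and $T$, of the supremum of $\mathbb E[\mathrm{Reg}_v(T)]$ over fixed loss sequences.

### C. Additional Notation

Fix an agent $v$ and a horizon $T$. We call each pair $j=(s,u)$ with $s\le T$ a *job*. It has loss $f_j=f_{s,u}$, weight $G_j=G_u$, arrival round $s_j=s$ and departure round $r_j=\min\{r_v(s,u),T\}$. Let $I_j=\{s_j,\ldots,r_j\}$.

The *queue* in round $t$ is $Q_t=\{j:t\in I_j\}$, with $Q_0=\emptyset$. The losses first seen just before round $t$ form the set $D_t=Q_{t-1}\setminus Q_t$. For a sequence $m$, we write $m(I)=\sum_{t\in I}m_t$.

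Our benchmark is the value $V_v(T)$ of the allocation problem
$$
\begin{array}{rl}
\text{minimize}&\displaystyle \frac{MR^2}{2}+\sum_j\frac{G_j^2}{2c_j}\\[2mm]
\text{subject to}&\sum_{j\in Q_t}c_j\le M+\mu t\quad\text{for all } 1\le t\le T\\[1mm]
\text{over}&M\ge0,\quad c_j>0 .
\end{array}\tag{1}
$$
In networking terms, rounds are links on a line, job $j$ is a flow using the links $I_j$, and capacity can be bought at unit price $R^2/2$. Lemma A.1 gives the dual form
$$V_v(T)=\max\Big\{\sum_jG_j\sqrt{m(I_j)}-\frac\mu2\sum_{t=1}^Tt\,m_t:\ m\ge0,\ \sum_{t=1}^Tm_t\le R^2\Big\}.\tag{2}$$

## III. Algorithm and Theoretical Guarantees

### A. Algorithm

Each agent runs its own copy of Algorithm 1. We write $x_t$ for $x_v(t)$.

---

**Algorithm 1: Fair Sharing of Regularization**

**Initialize:** $A_0=M_0=0$.

**For** $t=1,2,\ldots$:

1. Remove the jobs $D_t$ from the queue. Add the $n$ jobs of round $t$, each with $a_j(t-1)=0$.

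2. Find the price $m_t>0$ such that
$$\sum_{j\in Q_t}\frac{G_j}{\sqrt{a_j(t)}}=\frac{A_t}{R^2}+\mu t,\tag{3}$$
where $a_j(t)=a_j(t-1)+m_t$ and $A_t=A_{t-1}+\sum_{j\in Q_t}G_j\big(\sqrt{a_j(t)}-\sqrt{a_j(t-1)}\big)$.

3. Set $M_t=A_t/R^2$. Set $c_j(t)=G_j/\sqrt{a_j(t)}$ for $j\in Q_t$, and $c_j(t)=0$ otherwise.

4. For $j\in D_t$, take $g_j\in\partial f_j(x_{s_j})$. Play a minimizer $x_t$ over $\mathcal X$ of
$$F_t(x)=\sum_{j\in D_t}\langle g_j,x-x_{s_j}\rangle+\frac{M_t-M_{t-1}}2\|x\|^2+\sum_{j\in Q_{t-1}}\frac{c_j(t-1)-c_j(t)}2\|x-x_{s_j}\|^2.\tag{4}$$

---

*1) Fair allocation.* As $m_t$ grows, the left side of (3) decreases continuously from $\infty$ to $0$, while the right side increases. The price is therefore unique. The shares $c_j(t)$ solve
$$\text{minimize }\sum_{j\in Q_t}\Big(\frac{G_j^2}{c_j}+a_j(t-1)c_j\Big)\quad\text{subject to}\quad\sum_{j\in Q_t}c_j\le M_t+\mu t,$$
with Lagrange multiplier $m_t$. The first term is a weighted fairness criterion. The second gives each job a marginal cost equal to the sum of the prices it has already faced. Jobs that wait through congested periods gradually give up their shares.

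*2) Decision update.* A job holds its share at the point played when it arrived. Whatever it releases pulls the next decision toward that point. When its loss is revealed, it releases all that remains, which offsets the error of using a stale subgradient. Minimizing (4) takes one projection onto $\mathcal X$.

### B. Regret Bounds

*1) Minimax regret.* Our first theorem identifies the minimax regret with the benchmark. It is proved in Appendix A.

**Theorem III.1.** *For every schedule, agent $v$ and horizon $T$, the following hold.*

*(a) $\mathrm{Reg}^*_v(T)\le V_v(T)$. A deterministic algorithm meets this bound for all agents simultaneously.*

*(b) Suppose that $\mathcal X$ is the ball of radius $R$ about the origin, $p\ge T$ and $\mu R\le G$. Then*
$$\mathrm{Reg}^*_v(T)\ge\Big(\frac{G-\mu R}{G+\mu R}\Big)^2V_v(T).$$
*In particular, $\mathrm{Reg}^*_v(T)=V_v(T)$ when $\mu=0$.*

*(c) If $\mu=0$, then $\mathrm{Reg}^*_v(T)\ge V_v(T)/\pi$ for every $\mathcal X$ in every dimension.*

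The condition $\mu R\le G$ is necessary for admissible losses on the ball to exist. The factor in (b) is at least $1/9$ when $\mu R\le G/2$.

*2) Unknown schedules.* Solving (1) requires the departure rounds in advance. The next theorem, proved in Appendix B, shows that this knowledge is worth only a constant factor.

**Theorem III.2.** *For every schedule, loss sequence, agent $v$ and horizon $T$, Algorithm 1 satisfies*
$$\mathrm{Reg}_v(T)\le2V_v(T)\quad\text{if }\mu=0,\qquad\mathrm{Reg}_v(T)\le4V_v(T)\quad\text{if }\mu>0.$$

The guarantee holds on every realization, so the losses and the schedule may both be chosen adaptively.

*3) Fixed networks.* For stationary schedules the benchmark has a simple form, derived in Appendix C.

**Corollary III.3.** *Consider a stationary schedule. If $\mu=0$ and $T\ge H$, then*
$$\Big(1-\frac H{3T}\Big)R\,\Gamma_v\sqrt T\le V_v(T)\le R\,\Gamma_v\sqrt T .$$
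*If $\mu>0$, then $V_v(T)=\frac{\Gamma_v^2}{2\mu}\ln T+O(1)$ as $T\to\infty$ with the other parameters fixed.*

**Remark III.4 (Effective delay).** Agent $v$ learns as if each global loss took $(\Gamma_v/G)^2$ rounds to arrive. This is the weighted power mean of order $1/2$ of the numbers $1+d(u,v)$. Total-delay analyses give their arithmetic mean, which can be much larger.

## IV. Distributed Algorithms with Limited Communication

We now consider a known, connected, undirected network with positive integer link delays and shortest-path metric $d$. A message sent at the end of round $t$ over a link with delay $\ell$ is received at the end of round $t+\ell$, in time to be forwarded. Each link carries at most one vector of $\mathbb R^p$ per direction per round. The horizon $T\ge H$ is known.

Choose a *hub* $o$ minimizing $\Gamma_v$, and put $d_u=d(u,o)$. Both algorithms below use a shortest-path tree rooted at $o$. The hub's iterates travel down the tree, and subgradients are summed on their way up. Iterates with nonpositive index are zero, as are subgradients of rounds outside $\{1,\ldots,T\}$.

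### A. Agents That Observe Their Local Losses

Nearby agents need a quickly changing sequence of decisions, while remote agents need a slowly changing one. The hub therefore maintains a separate sequence $(z_i)$ for each period $P\in\{2,4,8,\ldots\}$ with $P\le2H$.

Fix $P$. Let $t_i=(i-\frac12)P$, and let *block* $i\ge1$ consist of the rounds in $(t_{i-1},t_i]\cap[1,T]$. Let $N_0$ be the number of nonempty blocks, and set
$$\lambda_u=\lceil d_u/P\rceil+2,\quad\Lambda=\sum_uG_u\sqrt{\lambda_u},\quad\beta_u=\frac{G_u}{\Lambda\sqrt{\lambda_u}},\quad N=N_0+\max_u\lambda_u-2 .$$
Agent $u$ takes subgradients of its losses in block $i$ at the point $z_{i-2-\lambda_u}$, and forms their sum $g_{i,u}$. At the end of round $t_i$, the hub computes
$$z_i=\arg\min_{z\in\mathcal X}\sum_u\Big(\langle g_{i+2-\lambda_u,u},z\rangle+\frac{\beta_uC_{i-\lambda_u}}2\|z-z_{i-\lambda_u}\|^2\Big).\tag{5}$$
Here $C_i=3P\Lambda\sqrt N/R$ if $\mu=0$, and $C_i=\mu P\max\{i,1\}$ if $\mu>0$.

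Agent $v$ follows the smallest period $P\ge d_v$ and plays $z_{i-2}$ throughout block $i$. The following theorem is proved in Appendix D.

**Theorem IV.1.** *This algorithm respects the link capacities and uses at most $\log_2(2H)$ subgradient evaluations per agent per round. If $\mu=0$, then every agent satisfies*
$$\mathrm{Reg}_v(T)\le48R\,\Gamma_v\sqrt T .$$
*If each $f_{t,u}$ is $\mu_u$-strongly convex, with $\mu_u\ge0$ and $\mu=\sum_u\mu_u>0$, then every agent satisfies $\mathrm{Reg}_v(T)\le162\,(\Gamma_v^2/\mu)\ln T+O(1)$ as $T\to\infty$.*

### B. Agents That Observe One Subgradient

Suppose now that agent $u$ sees only one subgradient $g_{t,u}\in\partial f_{t,u}(x_u(t))$, chosen by the environment. The hub maintains a single sequence, and agent $u$ plays $x_u(t)=z_{t-1-d_u}$. At the end of round $t$, the hub receives $\hat g_t=\sum_ug_{t-d_u,u}$.

Let $\mathcal L$ be the set of lags $1,2,4,\ldots$ that do not exceed $2H$. Starting from $w_\ell(1)=w_0:=G\sqrt T/(RH)$, the hub computes
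$$z_t=\arg\min_{z\in\mathcal X}\ \langle\hat g_t,z\rangle+\sum_{\ell\in\mathcal L}\frac{w_\ell(t)}{2\ell}\|z-z_{t-\ell}\|^2,\qquad w_\ell(t+1)=w_\ell(t)\Big(1+\frac{\|z_t-z_{t-\ell}\|^2}{8R^2\ell}\Big).\tag{6}$$
Movement at a given lag thus raises the penalty on further movement at that lag. The next theorem is proved in Appendix E.

**Theorem IV.2.** *Let $\mu=0$.*

*(a) Under (6), every agent satisfies*
$$\mathrm{Reg}_v(T)\le\Big(8+40\sqrt{\ln(400H^3)}\Big)R\,\Gamma_v\sqrt T .$$

*(b) For every integer $H\ge4$, there is a two-agent network with this value of $H$ and the following property. Let $T\ge H^2$, and let $\mathcal X$ be the unit ball in dimension $p>3T$. If a deterministic algorithm with this feedback guarantees $\mathrm{Reg}_v(T)\le\alpha\Gamma_v\sqrt T$ for both agents, then*
$$\alpha\ge\tfrac1{23}\sqrt{\lfloor\tfrac12\log_2H\rfloor}.$$
*This holds even with unlimited link capacities.*

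Hence no deterministic algorithm can match Theorem IV.1 on all networks using only subgradients at the points played.

## V. Examples

We compare our bounds with earlier ones for $\mu=0$ and $R=G_u=1$.

*a) The worst agent.* On an undirected network, the endpoints $v,v'$ of a diameter satisfy $\Gamma_v+\Gamma_{v'}\ge n\sqrt H$. For $T\ge H$, the largest minimax regret is therefore $\Theta(n\sqrt{HT})$. With unit link delays, the Chebyshev polynomial argument of [19] gives $H=O(\gamma^{-1/2}\log n)$. This recovers the order obtained in [4].

*b) A core with a tail.* Attach a path of $\lfloor n^{2/3}\rfloor$ agents to a clique formed by the remaining agents, with unit link delays. For an agent in the clique, $\Gamma_v=\Theta(n)$, so Theorem IV.1 gives regret $O(n\sqrt T)$. A bound based on the mean delay gives $n^{7/6}\sqrt T$. The bound of [4] is at least $n^{4/3}\sqrt T$, up to logarithmic factors.

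*c) Intermittent delays.* Take one agent and $T=k^3$. Every $k$th loss stays in the queue for $k^2$ rounds, and the others are seen immediately. The total delay is of order $T^{4/3}$. Total-delay bounds therefore give $T^{2/3}$, even with the best choice of skipped rounds.

In (1), take $M=2k^{3/2}$, with $c_j=k^{1/2}$ for delayed jobs and $c_j=k^{3/2}$ for the others. This is feasible because at most $k$ delayed jobs are queued at once. It gives $V_v(T)\le2\sqrt T$, so Algorithm 1 has regret at most $4\sqrt T$.

## VI. Conclusion

We characterized the minimax regret of each agent in a network by a fair allocation problem, and attained it within a constant factor without knowing the network. On fixed undirected networks, restricting links to one vector per round costs only a constant factor. Restricting feedback to the points played costs deterministic algorithms a factor $\Theta(\sqrt{\log H})$ in the worst case. We have not determined whether randomization removes this factor, or what limited link capacity costs on time-varying networks.

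## Appendix

### A. Proof of Theorem III.1

#### 1) Proof outline

We first show that (1) and (2) have the same value. Next we bound the regret of update (4) under any allocation in which a queued job's share never increases. A solution of (1) then gives the upper bound. For the lower bounds, we build a random comparator whose increments have variances given by a solution of (2). Each job's loss is aligned with the increments that occur while the job is queued.

#### 2) Proof of the theorem

**Lemma A.1.** *Problems (1) and (2) attain the same value, and every maximizer of (2) has $m(I_j)>0$ for all $j$. If $(M,c)$ solves (1), then every $m\ge0$ satisfies*
$$V_v(T)\ge\frac{MR^2}2+\sum_jG_j\sqrt{m(I_j)}-\frac12\sum_t(M+\mu t)m_t.\tag{7}$$

*Proof.* For any feasible $(M,c)$ and any $m\ge0$,
$$\frac{G_j^2}{2c_j}\ge G_j\sqrt{m(I_j)}-\frac{c_jm(I_j)}2,\qquad\sum_jc_jm(I_j)=\sum_tm_t\sum_{j\in Q_t}c_j\le\sum_t(M+\mu t)m_t.$$
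So the objective of (1) is at least the right side of (7). In particular, the value of (1) is at least that of (2).

Let $m$ maximize (2). Suppose that $m(I_j)=0$ for some $j$. Replacing each $m_t$ by $(1-\epsilon)m_t+\epsilon R^2/T$ gains order $\sqrt\epsilon$ in that term and loses $O(\epsilon)$ in the others. This contradicts optimality, so the objective is differentiable at $m$.

Put $c_j=G_j/\sqrt{m(I_j)}$. The Karush–Kuhn–Tucker conditions give $M\ge0$ such that $\sum_{j\in Q_t}c_j\le M+\mu t$, with equality when $m_t>0$, and $M\sum_tm_t=MR^2$. Hence $(M,c)$ is feasible, and
$$A:=\sum_jG_j\sqrt{m(I_j)}=\sum_jc_jm(I_j)=MR^2+\mu\sum_tt\,m_t.$$
Its objective value is $MR^2/2+A/2=A-\frac\mu2\sum_tt\,m_t$, which is the value of (2). ∎

**Lemma A.2.** *Let $0=M_0\le M_1\le\cdots\le M_T$. Suppose that each $c_j(\cdot)$ is positive and nonincreasing on $I_j$ and zero elsewhere, and that $\sum_{j\in Q_t}c_j(t)=M_t+\mu t$ for all $t\le T$. If each $x_t$ minimizes (4), then*
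$$\mathrm{Reg}_v(T)\le\frac{M_TR^2}2+\sum_j\frac{G_j^2}{2c_j(r_j)}.$$

*Proof.* Fix $y\in\mathcal X$ and define
$$\Psi_t=\sum_{j\in Q_t}\frac{c_j(t)}2\|y-x_{s_j}\|^2,\qquad W_t=M_t-M_{t-1}+\sum_{j\in Q_{t-1}}\big(c_j(t-1)-c_j(t)\big)\ge0.$$
Subtracting the capacity equations of rounds $t$ and $t-1$ gives $\sum_{j:s_j=t}c_j(t)=W_t+\mu$. Consequently,
$$F_t(y)=\sum_{j\in D_t}\langle g_j,y-x_{s_j}\rangle+\frac{M_t-M_{t-1}}2\|y\|^2+\Psi_{t-1}-\Psi_t+\frac{W_t+\mu}2\|y-x_t\|^2.$$
Since $F_t$ is $W_t$-strongly convex, $F_t(y)\ge F_t(x_t)+\frac{W_t}2\|y-x_t\|^2$.

For $j\in D_t$, we have $c_j(t-1)-c_j(t)=c_j(r_j)$. Completing the square for these jobs and dropping the other quadratic terms gives $F_t(x_t)\ge-\sum_{j\in D_t}G_j^2/(2c_j(r_j))$. Therefore,
$$\sum_{j\in D_t}\langle g_j,x_{s_j}-y\rangle-\frac\mu2\|y-x_t\|^2\le\frac{M_t-M_{t-1}}2R^2+\Psi_{t-1}-\Psi_t+\sum_{j\in D_t}\frac{G_j^2}{2c_j(r_j)}.\tag{8}$$

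The jobs outside $D_1\cup\dots\cup D_T$ are those in $Q_T$, and they have $r_j=T$. Taking $g_j\in\partial f_j(x_{s_j})$ for them and completing the square gives
$$\sum_{j\in Q_T}\langle g_j,x_{s_j}-y\rangle\le\Psi_T+\sum_{j\in Q_T}\frac{G_j^2}{2c_j(r_j)}.$$
Add this to the sum of (8) over $t\le T$. The right sides telescope to the claimed bound. The left sides add up to at least $\sum_t(f_t(x_t)-f_t(y))$, because $\sum_{j:s_j=t}g_j$ is a subgradient of the $\mu$-strongly convex function $f_t$ at $x_t$. ∎

*Part (a).* Let $(M,c)$ solve (1). Set $M_t=M$ for $t\ge1$, and $c_j(t)=c_j$ for $t\in I_j$. In each round, add any unused capacity to one job arriving in that round, for that round only. Lemma A.2 applies with $c_j(r_j)\ge c_j$ and gives $\mathrm{Reg}_v(T)\le V_v(T)$. Each agent can do this separately.

*Part (b).* Let $m$ maximize (2), and let $\kappa=(G-\mu R)/(G+\mu R)$. Take orthonormal vectors $e_1,\ldots,e_T$ and independent uniform signs $\epsilon_t$. Define
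$$\xi_t=\epsilon_t\sqrt{m_t}\,e_t,\qquad y_t=\kappa\sum_{s<t}\xi_s,\qquad f_j(x)=-\kappa G_j\frac{\langle\xi(I_j),x\rangle}{\sqrt{m(I_j)}}+\frac{\mu G_j}{2G}\|x-y_{s_j}\|^2.$$
As $\|y_t\|\le\kappa R$, the Lipschitz constant of $f_j$ on $\mathcal X$ is at most $G_j(\kappa+(1+\kappa)\mu R/G)=G_j$. Each global loss is $\mu$-strongly convex.

A loss with $r_j<t$ depends only on $\epsilon_1,\ldots,\epsilon_{t-1}$. Hence $x_v(s_j)$ is independent of the centered vector $\xi(I_j)$, and $\mathbb E[f_j(x_v(s_j))]\ge0$. The comparator $y_{T+1}\in\mathcal X$ has total loss
$$-\kappa^2\sum_jG_j\sqrt{m(I_j)}+\frac{\kappa^2\mu}2\sum_{s=1}^T\sum_{t=s}^Tm_t=-\kappa^2V_v(T).$$
The expected regret, averaged over the signs, is thus at least $\kappa^2V_v(T)$. The same bound then holds for some fixed choice of signs.

*Part (c).* Let $m$ maximize (2), and take $x^\circ\in\mathcal X$ with $\|x^\circ\|=R$. Let $\xi_t$ be independent centered Gaussians with variances $m_t$. Put $\sigma_j=\operatorname{sign}\xi(I_j)$ and $\sigma=\operatorname{sign}\sum_t\xi_t$, and define
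$$f_j(x)=-G_j\sigma_j\langle x^\circ,x\rangle/R .$$
As in part (b), $x_v(s_j)$ is independent of $\sigma_j$, so the agent's expected loss is zero.

By Sheppard's formula, the signs of two centered jointly Gaussian variables with correlation $\varrho$ have expected product $\frac2\pi\arcsin\varrho$. Here the correlation is at least $\sqrt{m(I_j)}/R$. The comparator $y=\frac{1+\sigma}2x^\circ\in\mathcal X$ therefore satisfies
$$\mathbb E[f_j(y)]=-\tfrac12G_jR\,\mathbb E[\sigma_j\sigma]\le-G_j\sqrt{m(I_j)}/\pi.$$
Summing over $j$ completes the proof. ∎

### B. Proof of Theorem III.2

Let $m$ be the price sequence of Algorithm 1. Then $a_j(r_j)=m(I_j)$ and $A_T=\sum_jG_j\sqrt{m(I_j)}$. Lemma A.2 gives
$$\mathrm{Reg}_v(T)\le\frac{A_T}2+\frac{A_T}2=A_T.$$
We compare $A_T$ with $V_v(T)$ by dual fitting, that is, by substituting rescaled prices into (7).

Write $\Delta_t=A_t-A_{t-1}$. The inequality $\sqrt a-\sqrt{a-m_t}\ge m_t/(2\sqrt a)$ and (3) give
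$$\Delta_t\ge\tfrac12m_t\big(A_t/R^2+\mu t\big).\tag{9}$$

Let $0\le\theta_1\le\dots\le\theta_T$, and put $m'_t=\theta_t^2m_t$. For $t\in I_j$, the number $b=\sum_{s_j\le s<t}m'_s$ is at most $\theta_t^2a_j(t-1)$. Increments of the square root decrease with the starting point, so
$$\sqrt{b+m'_t}-\sqrt b\ge\theta_t\Big(\sqrt{a_j(t)}-\sqrt{a_j(t-1)}\Big).$$
Multiplying by $G_j$ and summing over $t\in I_j$ and $j$ yields $\sum_jG_j\sqrt{m'(I_j)}\ge\sum_t\theta_t\Delta_t$.

Let $(M,c)$ solve (1), and put $B=MR^2$. Applying (7) to $m'$ and using (9), we obtain
$$V_v(T)\ge\frac B2+\sum_{t=1}^T\Big(\theta_t-\theta_t^2\,\frac{B+\mu R^2t}{A_t+\mu R^2t}\Big)\Delta_t.$$

If $\mu=0$, then $B>0$, and we take $\theta_t=A_t/(2B)$. Since $\sum_tA_t\Delta_t\ge A_T^2/2$,
$$V_v(T)\ge\frac B2+\frac{A_T^2}{8B}\ge\frac{A_T}2.$$

If $\mu>0$, take $\theta_t=1/2$ when $A_t\ge B$, and $\theta_t=0$ otherwise. The increments $\Delta_t$ with $A_t<B$ sum to at most $B$. Hence
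$$V_v(T)\ge\frac B2+\frac{A_T-B}4\ge\frac{A_T}4.\qquad∎$$

### C. Proof of Corollary III.3

Write $\tau_u=1+d(u,v)$, and take $c_{(s,u)}=(M+\mu s)G_u/(\Gamma_v\sqrt{\tau_u})$. At most $\tau_u$ jobs from agent $u$ are queued at once, so this is feasible in (1). Therefore
$$V_v(T)\le\frac{MR^2}2+\frac{\Gamma_v^2}2\sum_{s=1}^T\frac1{M+\mu s}.$$
The upper bounds follow by taking $M=\Gamma_v\sqrt T/R$ when $\mu=0$, and $M=0$ when $\mu>0$.

For the lower bound with $\mu=0$, take $m_t=R^2/T$ in (2) and use
$$\sum_{s=1}^T\sqrt{|I_{(s,u)}|}=(T-\tau_u)\sqrt{\tau_u}+\sum_{k=1}^{\tau_u}\sqrt k\ge\Big(T-\frac{\tau_u}3\Big)\sqrt{\tau_u}.$$

For $\mu>0$, let $t_0=\lceil\Gamma_v^2/(\mu R)^2\rceil$. Take $m_t=\Gamma_v^2/(\mu t)^2$ for $t>t_0$, and $m_t=0$ otherwise. Then $\sum_tm_t\le R^2$, and (2) gives
$$V_v(T)\ge\frac{\Gamma_v^2}\mu\sum_{s=t_0+1}^{T-H}\frac1{s+H}-\frac{\Gamma_v^2}{2\mu}\sum_{t=t_0+1}^T\frac1t=\frac{\Gamma_v^2}{2\mu}\ln T-O(1).\qquad∎$$

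### D. Proof of Theorem IV.1

We use the following consequence of strong convexity here and in Appendix E. If $z$ minimizes $\langle g,\cdot\rangle+\sum_k\frac{b_k}2\|\cdot-q_k\|^2$ over $\mathcal X$, with $b_k>0$, then every $y\in\mathcal X$ satisfies
$$\langle g,z-y\rangle\le\sum_k\frac{b_k}2\big(\|y-q_k\|^2-\|y-z\|^2-\|z-q_k\|^2\big).\tag{10}$$

#### 1) Communication

For update $i$ of period $P$, agent $u$ sends a message to its parent at the end of round $t_i-d_u$. The message is the sum of $g_{i+2-\lambda_u,u}$ and the corresponding messages from its children, which arrive at that time. Its own term is ready because $t_{i+2-\lambda_u}\le t_i-d_u$. Messages scheduled before round $1$ are zero and are omitted.

Agent $u$ receives and forwards $z_i$ at the end of round $t_i+d_u$. It therefore knows $z_{i-2-\lambda_u}$ before block $i$ begins. If $d_u\le P$, it also knows $z_{i-2}$ by then.

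The times $t_i$ are the odd multiples of $P/2$, so different periods have disjoint update times. They consequently never use the same link direction in the same round. There are at most $\log_2(2H)$ periods, each requiring one subgradient per agent per round.

#### 2) Regret

Fix an agent $v$, its period $P$, and $y\in\mathcal X$. For the analysis, continue (5) up to update $N$. Write
$$Y_i=\|y-z_i\|^2,\qquad\delta_{i,u}=\|z_i-z_{i-\lambda_u}\|,\qquad\hat g_i=\sum_ug_{i+2-\lambda_u,u}.$$
Note that $\sum_u\beta_u\lambda_u=1$ and $\sum_uG_u^2/\beta_u=\Lambda^2$.

Apply (10) to (5) and sum over $i\le N$. For $1\le i\le N$, the coefficient of $Y_i$ is at most $\frac12\sum_u\beta_u(C_i-C_{i-\lambda_u})\le\mu P/2$. For $i\le0$, we have $Y_i\le R^2$, and the coefficients sum to at most $C_0/2$. Hence
$$\sum_{i=1}^N\langle\hat g_i,z_i-y\rangle\le\frac{C_0R^2}2+\frac{\mu P}2\sum_{i=1}^NY_i-\frac12\sum_u\sum_{i=1}^N\beta_uC_{i-\lambda_u}\delta_{i,u}^2.\tag{11}$$

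Let $t$ lie in block $i$, and let $g$ be the subgradient of $f_{t,u}$ taken at $z_{i-2-\lambda_u}$. Set $\mu_u=0$ in the convex case. Lipschitz continuity and strong convexity give
$$
\begin{aligned}
f_{t,u}(z_{i-2})-f_{t,u}(y)&\le G_u\delta_{i-2,u}+\langle g,z_{i-2-\lambda_u}-y\rangle-\frac{\mu_u}2Y_{i-2-\lambda_u}\\
&\le\langle g,z_{i-2+\lambda_u}-y\rangle+G_u\big(2\delta_{i-2,u}+\delta_{i-2+\lambda_u,u}\big)-\frac{\mu_u}2Y_{i-2-\lambda_u}.
\end{aligned}
$$
Sum over $t$ and $u$. The inner products give the left side of (11). The middle terms total at most $3P\sum_uG_u\sum_{i=1}^N\delta_{i,u}$.

Blocks $2,\ldots,N_0-1$ have exactly $P$ rounds. For each $u$, the negative terms therefore cancel all but at most $2\max_{u'}\lambda_{u'}+1$ terms of $\frac{\mu_uP}2\sum_{i=1}^NY_i$. As $Y_i\le4R^2$, the uncancelled terms total at most
$$E=2\mu PR^2\big(2\max_u\lambda_u+1\big),$$
which does not depend on $T$. Maximizing over each $\delta_{i,u}$ now yields
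$$\mathrm{Reg}_v(T)\le\frac{C_0R^2}2+E+\frac{9P^2}2\sum_u\frac{G_u^2}{\beta_u}\sum_{i=1}^N\frac1{C_{i-\lambda_u}}.\tag{12}$$

By the triangle inequality and the choice of the hub, $G\sqrt{1+d_v}\le\Gamma_v+\Gamma_o\le2\Gamma_v$. Also, $P\le2(1+d_v)$ and $P\lambda_u\le d_u+3P$. It follows that
$$\sqrt P\Lambda\le\Gamma_o+G\sqrt{3P}\le(1+2\sqrt6)\Gamma_v\le6\Gamma_v.$$
Moreover, $N_0P\le T+\frac32P$, so $NP\le T+H+\frac52P\le7T$.

If $\mu=0$, the right side of (12) equals $3RP\Lambda\sqrt N$, which is at most $18\sqrt7R\Gamma_v\sqrt T\le48R\Gamma_v\sqrt T$.

If $\mu>0$, the inner sum in (12) is at most $(\lambda_u+1+\ln N)/(\mu P)$. The regret is then at most
$$\frac{9P\Lambda^2}{2\mu}\ln T+O(1)\le\frac{162\,\Gamma_v^2}\mu\ln T+O(1).\qquad∎$$

### E. Proof of Theorem IV.2

#### 1) Upper bound

Continue (6) up to round $N=T+H\le2T$, and fix $y\in\mathcal X$. Define
$$\varepsilon_\ell(t)=\frac{\|z_t-z_{t-\ell}\|^2}{4R^2\ell}\in[0,1],\qquad Y_\ell(t)=\frac1\ell\sum_{s=t-\ell+1}^t\|y-z_s\|^2\in[0,4R^2],$$
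and let $\omega=\max_{\ell\in\mathcal L}w_\ell(N+1)/w_0\ge1$. By (10),
$$\langle\hat g_t,z_t-y\rangle\le\sum_{\ell\in\mathcal L}\frac{w_\ell(t)}2\big(Y_\ell(t-1)-Y_\ell(t)-4R^2\varepsilon_\ell(t)\big).$$
The weights are nondecreasing. Summation by parts and the weight update give, respectively,
$$\sum_{t=1}^Nw_\ell(t)\big(Y_\ell(t-1)-Y_\ell(t)\big)\le4R^2w_\ell(N+1),\qquad\sum_{t=1}^Nw_\ell(t)\varepsilon_\ell(t)=2\big(w_\ell(N+1)-w_0\big).$$
Since $|\mathcal L|\le2H$, we obtain
$$\sum_{t=1}^N\langle\hat g_t,z_t-y\rangle\le2R^2\sum_{\ell\in\mathcal L}\big(2w_0-w_\ell(N+1)\big)\le GR\sqrt T\Big(8-\frac{2\omega}H\Big).\tag{13}$$

Next we bound the movement $S(\ell)=\sum_{t=1}^N\|z_t-z_{t-\ell}\|$. On $[0,1]$ we have $\ln(1+\varepsilon/2)\ge2\varepsilon/5$, so $\sum_t\varepsilon_\ell(t)\le\frac52\ln\omega$. By the Cauchy–Schwarz inequality, $S(\ell)\le R\sqrt{20\ell T\ln\omega}$ for $\ell\in\mathcal L$.

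The function $S$ is subadditive, because $z_t=0$ for $t\le0$. Using the binary expansion of $\ell$, every integer $0\le\ell\le2H$ therefore satisfies
$$S(\ell)\le\frac{R\sqrt{20\ell T\ln\omega}}{1-2^{-1/2}}\le16R\sqrt{\ell T\ln\omega}.\tag{14}$$

For each $t\le T$ and each $u$,
$$f_{t,u}(x_v(t))-f_{t,u}(y)\le G_u\|z_{t-1-d_v}-z_{t-1-d_u}\|+G_u\|z_{t-1-d_u}-z_{t+d_u}\|+\langle g_{t,u},z_{t+d_u}-y\rangle.$$
The two lags are $|d_u-d_v|\le d(u,v)$ and $2d_u+1\le2(1+d_u)$. Sum over $t$ and $u$, and apply (13) and (14). As $16(\Gamma_v+\sqrt2\Gamma_o)\le40\Gamma_v$, we get
$$\mathrm{Reg}_v(T)\le R\sqrt T\Big(40\Gamma_v\sqrt{\ln\omega}+8G-\frac{2G\omega}H\Big).$$
Recall that $G\le\Gamma_v\le G\sqrt H$. If $\omega\le400H^3$, the claim follows by dropping the last term. Otherwise, $40\Gamma_v\sqrt{\ln\omega}\le40G\sqrt{H\omega}\le2G\omega/H$, and the regret is at most $8GR\sqrt T$. This proves (a).

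#### 2) Lower bound

Join agents $a$ and $b$ by a link with delay $H-1$. Set $G_a=1$ and $G_b=H^{-1/2}$, so that $\Gamma_a=2$ and $\Gamma_b\le2\sqrt H$. All losses and subgradients of $b$ are zero. Since the algorithm is deterministic, the subgradients $g_1,\ldots,g_T$ shown to $a$ determine all decisions.

*Disagreement forces regret at $b$.* Fix any such sequence with $\|g_t\|\le1/2$. As $p>3T$, there is a unit vector $y$ orthogonal to all $g_t$, $x_a(t)$ and $x_b(t)$. Let $q_t$ be the unit vector along $x_b(t)-x_a(t)$, or zero if the two points coincide. Define
$$f_{t,a}(x)=\langle g_t,x\rangle+\tfrac13\max\{0,\langle q_t-y,x-x_a(t)\rangle\}.$$
This loss is convex and $1$-Lipschitz, and $g_t$ is a subgradient at $x_a(t)$. It is therefore consistent with the run.

Since $\langle q_t-y,y-x_a(t)\rangle=-1-\langle q_t,x_a(t)\rangle\le0$, we have $f_{t,a}(y)=0$. The guarantee for $b$ thus implies
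$$\sum_{t=1}^T\langle g_t,x_b(t)\rangle+\frac13\sum_{t=1}^T\|x_b(t)-x_a(t)\|\le2\alpha\sqrt{HT}.\tag{15}$$

*Low regret at $a$ forces disagreement.* Let $K=\lfloor\frac12\log_2H\rfloor$ and $L=\lfloor T/(KH)\rfloor\ge T/(2KH)$. Form $K$ consecutive phases, each with $L$ blocks of $H$ rounds, and put $g_t=0$ afterwards.

Give each block its own coordinate vector $e$ and its own independent uniform sign $\epsilon$. Throughout a block of phase $k$, set $g_t=\eta_k\epsilon e$, where $\eta_k=2^{k-K-1}$. The decision $x_b(t)$ depends only on rounds up to $t-H$, so $\mathbb E\langle g_t,x_b(t)\rangle=0$.

Let $X_k$ be the expected sum of $\|x_b(t)-x_a(t)\|$ over phase $k$. Taking expectations in (15) gives
$$\sum_{k=1}^KX_k\le6\alpha\sqrt{HT}.\tag{16}$$

Now apply the guarantee for $a$ to the linear losses $\langle g_t,\cdot\rangle$ up to the end of phase $k$, followed by zero losses. The decisions in the first $k$ phases are unchanged. The best comparator has loss at most $-\eta_kH\sqrt L$. The expected loss of $a$ is the sum of $\mathbb E\langle g_t,x_a(t)-x_b(t)\rangle$ over these phases, which is at least $-\sum_{l\le k}\eta_lX_l$. Hence
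$$\sum_{l\le k}\eta_lX_l\ge\eta_kH\sqrt L-2\alpha\sqrt T.$$
Divide by $\eta_k$ and sum over $k$. Since $\sum_{k\ge l}\eta_l/\eta_k\le2$ and $\sum_k1/\eta_k\le2^{K+1}\le2\sqrt H$,
$$2\sum_{l=1}^KX_l\ge KH\sqrt L-4\alpha\sqrt{HT}\ge\Big(\sqrt{K/2}-4\alpha\Big)\sqrt{HT}.$$
Together with (16), this gives $16\alpha\ge\sqrt{K/2}$. Therefore $\alpha\ge\sqrt K/23$, which proves (b). ∎
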